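# Do We Need Ergodic Theory to Prove Rank Collapse in Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep graph neural networks (GNNs) tend to produce feature matrices that are close to rank one. Zhang, Deidda, Higham and Tudisco made this precise by showing that the numerical rank converges to one for linear networks with random weights, and for nonlinear networks whose positive features align in Hilbert distance. Their proofs use the multiplicative ergodic theorem and nonlinear Perron–Frobenius theory. We prove both statements without these tools. In the linear case, a bound on one scalar Gaussian variable and the Borel–Cantelli lemma make the weights cancel, so their growth never has to be determined. This gives the exact convergence rate, for almost every input and every weight sequence with nonzero partial products. In the nonlinear case, comparison with a rank-one matrix gives an explicit bound in one line.

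## 1 Introduction

A message-passing GNN alternates between averaging features over a graph and transforming them by weight matrices. Repeated averaging causes oversmoothing, which is often studied through the distance of the features from a dominant eigenspace (Oono & Suzuki, 2020; Cai & Wang, 2020). That distance depends on the scale of the features, and the usual decay results require small weights.

Zhang et al. (2026) proposed measuring oversmoothing by the numerical rank, which is independent of scale. Their main theoretical result is that this quantity tends to one with depth. It has a linear part (their Theorem 5.1, with the rate in their Theorem 4.1) and a nonnegative nonlinear part (their Theorem 5.3). We reprove both.

The difficulty in the linear part is that the weights might suppress exactly the component that the graph amplifies. Zhang et al. exclude this using Lyapunov exponents (Oseledets, 1968; Furstenberg & Kifer, 1983). Chen et al. (2025, Theorem 2.4) obtain the exact rate for i.i.d. weights and almost every input, again by the multiplicative ergodic theorem.

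Elementary arguments are known for more restricted conclusions. Roth (2024) uses power iteration when all layers share one weight matrix. Roth & Liebig (2023) allow varying weights and observe that they cancel when one compares the norms of the propagation operator on different eigenspaces. For the features themselves, they state convergence in probability; see also Roth (2026).

We combine their cancellation idea with the classical fact that a random vector detects the norm of a matrix (Dixon, 1983; Kuczyński & Woźniakowski, 1992). These ingredients are not new. The point is that together they replace the whole ergodic argument. Our contributions are as follows:

- We give a short proof of linear rank collapse, with the exact rate. It needs no independence, moment or invertibility assumption on the weights.
- We prove the nonlinear theorem by one chain of inequalities, with an explicit constant.
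- We shorten the proofs of the sufficient conditions that Zhang et al. give for the hypothesis of the nonlinear theorem.

## 2 Background

### 2.1 Message-Passing Networks

On a graph with $N\ge2$ nodes, the features $X^{(l)}\in\mathbb R^{N\times d}$ evolve by
$$X^{(l+1)}=\sigma\big(A^{(l)}X^{(l)}W^{(l)}\big).$$
Here $A^{(l)}$ is the aggregation matrix, $W^{(l)}$ is the weight matrix, and the activation $\sigma$ acts on each column. In a linear graph convolutional network (GCN), $\sigma$ is the identity and $A^{(l)}=A$. We allow any real matrix $A$, and list its eigenvalues with algebraic multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$.

### 2.2 Numerical Rank

For $X\ne0$, let $\operatorname{NumRank}(X)=\|X\|_F^2/\|X\|_2^2$. Given a unit vector $u$, write
$$\mathcal P=uu^\top,\qquad \mathcal Q=I-\mathcal P,\qquad r(X)=\frac{\|\mathcal QX\|_F}{\|\mathcal PX\|_F}.$$
Since $\|\mathcal PX\|_F=\|u^\top X\|_2\le\|X\|_2$, Pythagoras' theorem gives the bound, also used by Zhang et al.,
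$$1\le \operatorname{NumRank}(X)\le 1+r(X)^2\qquad\text{whenever }\mathcal PX\neq0.\tag{1}$$

## 3 The Weights: What Can Go Wrong

Controlling the numerator of $r$ is easy. Suppose that $A$ and a 1-Lipschitz activation $\sigma$ both map the line $\mathbb Ru$ into itself, and set $Z=AXW$. Then $\mathcal Q\sigma(\mathcal PZ)=0$ and $\mathcal QA=\mathcal QA\mathcal Q$, so
$$\|\mathcal Q\sigma(Z)\|_F\le\|\sigma(Z)-\sigma(\mathcal PZ)\|_F\le\|\mathcal QZ\|_F\le\|\mathcal QA\|_2\|W\|_2\|\mathcal QX\|_F .$$
Iterating this inequality is how Zhang et al. prove their energy decay result (their Theorem 3.2), and we claim no simplification of it.

Rank collapse also needs a lower bound on the denominator, and this can fail for special inputs. Let $A$ be the symmetrically normalized adjacency matrix of the three-node path with self-loops. Its eigenvalues are $1,\frac12,-\frac16$. Let $u,u_2$ be orthonormal eigenvectors for $1$ and $\frac12$, and take
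$$X^{(0)}=[\,u\ \ u_2\,],\qquad W^{(l)}=\operatorname{diag}(\tfrac12,1).$$
The linear GCN gives $X^{(l)}=2^{-l}X^{(0)}$, which has numerical rank $2$ at every depth. Yet constant weights are i.i.d., and their law $\nu$ satisfies the assumption of Zhang et al.,
$$\int\big(\log^+\|W\|+\log^+\|W^{-1}\|\big)\,d\nu<\infty.\tag{2}$$

The linear theorem therefore cannot hold for every input. Its printed statement leaves the input unquantified, while its proof uses the growth rate of almost every starting vector. We make this quantifier explicit: "almost every" below refers to Lebesgue measure.

## 4 An Elementary Analysis of Rank Decay

We state the results here and give the remaining proofs in Appendix A.

### The Linear Case

The following lemma says that the two factors surrounding a generic matrix contribute separately to the norm of the product, up to a polynomial loss.

**Lemma 4.1.** *Let $(L_l)$ and $(R_l)$ be any sequences of real matrices such that $L_lXR_l$ is defined for $X$ of a fixed size. For almost every $X$ and all sufficiently large $l$,*
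$$l^{-2}\,\|L_l\|_2\|R_l\|_2\ \le\ \|L_lXR_l\|_F\ \le\ \|X\|_F\,\|L_l\|_2\|R_l\|_2 .$$

In a linear GCN, the numerator and denominator of $r(X^{(l)})$ have the same right factor $R_l=W^{(0)}\cdots W^{(l-1)}$. Its norm cancels, and only powers of $A$ remain.

**Theorem 4.2.** *Let $X^{(l+1)}=AX^{(l)}W^{(l)}$, where $|\lambda_2|<|\lambda_1|$, and let $u$ be a real unit eigenvector for $\lambda_1$. Suppose that no product $W^{(0)}\cdots W^{(l-1)}$ is zero. Then, for almost every $X^{(0)}$,*
$$\lim_{l\to\infty}\left(\frac{\|(I-\mathcal P)X^{(l)}\|_F}{\|\mathcal PX^{(l)}\|_F}\right)^{1/l}=\left|\frac{\lambda_2}{\lambda_1}\right|,\qquad \lim_{l\to\infty}\operatorname{NumRank}(X^{(l)})=1.\tag{3}$$
*In particular, if the weights are i.i.d. and satisfy (2), then for almost every $X^{(0)}$ both limits hold almost surely.*

This contains Theorems 4.1 and 5.1 of Zhang et al. Their proof bounds the exponential rate from above, and (3) gives equality. The assumption on the weights cannot be weakened, since a zero product makes all later features zero.

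If the weights have a density, as with Gaussian or uniform initialization, then $W^{(0)}$ can serve as the generic matrix. The condition on the input becomes explicit.

**Corollary 4.3.** *Let $A$ be as in Theorem 4.2, and let $v$ be a left eigenvector for $\lambda_1$. Suppose that the weights are i.i.d. with a density on $\mathbb R^{d\times d}$. For every $X^{(0)}$ with $v^\top X^{(0)}\ne0$, almost surely $\limsup_l r(X^{(l)})^{1/l}\le|\lambda_2/\lambda_1|$ and $\operatorname{NumRank}(X^{(l)})\to1$.*

### The Nonnegative Nonlinear Case

Inequalities between vectors or matrices are entrywise, and "positive" means that every entry is strictly positive. The Hilbert distance between positive vectors is
$$d_H(x,y)=\log\frac{\max_i x_i/y_i}{\min_i x_i/y_i}.$$
Fix a positive vector $u$. Rescaling $u$ does not affect $d_H$, so assume $\|u\|_2=1$. For positive $X$, define
$$\delta(X)=\max_j d_H(X_{:,j},u),\qquad \Pi=\{ua^\top: a\text{ positive}\}.$$
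Then
$$e^{\delta(X)}\le K\quad\Longleftrightarrow\quad Y\le X\le KY\ \text{ for some }Y\in\Pi.\tag{4}$$
For the forward implication, take $a_j=\min_iX_{ij}/u_i$. For the converse, all the ratios $X_{ij}/u_i$ in column $j$ lie in $[a_j,Ka_j]$.

**Theorem 4.4.** *Every positive matrix $X$ satisfies*
$$1\le\operatorname{NumRank}(X)\le e^{2\delta(X)}.$$
*Hence any GNN with positive features and $\max_jd_H(X^{(l)}_{:,j},u)\to0$ has $\operatorname{NumRank}(X^{(l)})\to1$.*

The second sentence is Theorem 5.3 of Zhang et al. The equivalence (4) also explains when its hypothesis holds. Call a layer $f(X)=\sigma(AXW)$ *admissible* if:

- $A\ge0$ and $Au=\lambda u$ with $\lambda>0$;
- $W\ge0$ has no zero column;
- $\sigma$ maps positive vectors to positive vectors, preserves their order, and maps the ray $\{tu:t>0\}$ into itself;
- $\sigma$ is subhomogeneous, meaning that $\sigma(tx)\le t\sigma(x)$ for positive $x$ and $t>1$.

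We call $\sigma$ *strictly* subhomogeneous if the last inequality is strict in every entry.

**Lemma 4.5.** *An admissible layer satisfies $\delta(f(X))\le\delta(X)$ for every positive $X$. The inequality is strict if $\sigma$ is strictly subhomogeneous and $\delta(X)>0$. If $A$ contracts $d_H$ by a factor $\beta$, then $\delta(f(X))\le\beta\,\delta(X)$.*

This recovers their Lemma 5.2. With Theorem 4.4, it gives rank collapse whenever the product of the layers' contraction factors tends to zero, which covers the first two situations in their Appendix A.6. Their third situation is treated in Theorem A.1 below.

## 5 Conclusion

Linear rank collapse compares two components that are multiplied by the same weights. For a generic input, both follow the norm of the weight product up to a polynomial factor, whether or not that product has a growth rate. This is why ergodic theory can be omitted. For positive features, entrywise comparison with a rank-one matrix is enough. The table summarizes what has been replaced.

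| Result | Tools in Zhang et al. (2026) | Tools used here |
|---|---|---|
| Linear collapse | Multiplicative ergodic theorem; Jordan block estimates | A scalar Gaussian bound; Borel–Cantelli; the spectral radius formula |
| Nonlinear collapse | Thompson metric; a cone norm; Lemma 2.5.1 of Lemmens & Nussbaum (2012); equivalence of norms | The inequalities $Y\le X\le KY$ |

## A Proofs of the Main Results

The two main theorems are proved in A.1–A.3. They use three textbook facts:

- The first Borel–Cantelli lemma: if a sequence of events has summable probabilities, then almost surely only finitely many occur.
- The spectral radius formula: $\|T^l\|_2^{1/l}$ tends to the spectral radius of the square matrix $T$.
- Fubini's theorem, which is used only to exchange "almost every" and "almost surely".

### A.1 Proof of Lemma 4.1

The upper bound is submultiplicativity. For the lower bound, put $s_l=\|L_l\|_2\|R_l\|_2$ and ignore the indices with $s_l=0$, for which it is trivial. Choose unit vectors $y_l,z_l$ with $\|L_l^\top y_l\|_2=\|L_l\|_2$ and $\|R_lz_l\|_2=\|R_l\|_2$.

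Let $X$ have independent standard Gaussian entries. The scalar $y_l^\top L_lXR_lz_l$ is a centred Gaussian with standard deviation $s_l$, and its absolute value is at most $\|L_lXR_l\|_F$. The standard Gaussian density is less than $1/2$, so
$$\mathbb P\big(\|L_lXR_l\|_F<l^{-2}s_l\big)\le\mathbb P\big(|\mathcal N(0,1)|<l^{-2}\big)\le l^{-2}.$$
By Borel–Cantelli, almost surely only finitely many of these events occur. Gaussian and Lebesgue measure have the same null sets. ∎

### A.2 Proof of Theorem 4.2

We have $X^{(l)}=A^lX^{(0)}R_l$ with $R_l=W^{(0)}\cdots W^{(l-1)}\neq0$. Also,
$$0<|\lambda_1|^l=\|\mathcal PA^lu\|_2\le\|\mathcal PA^l\|_2\le\|A^l\|_2.\tag{5}$$
Apply Lemma 4.1 with $L_l=\mathcal QA^l$ and with $L_l=\mathcal PA^l$, and divide. The factor $\|R_l\|_2$ cancels. For almost every $X^{(0)}$ and all large $l$, we obtain $\mathcal PX^{(l)}\ne0$ and
$$\frac1{c_l}\,\frac{\|\mathcal QA^l\|_2}{\|\mathcal PA^l\|_2}\ \le\ r(X^{(l)})\ \le\ c_l\,\frac{\|\mathcal QA^l\|_2}{\|\mathcal PA^l\|_2},\qquad c_l=l^2\|X^{(0)}\|_F.\tag{6}$$

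In an orthonormal basis beginning with $u$,
$$A=\begin{pmatrix}\lambda_1&*\\0&T\end{pmatrix},\qquad \mathcal QA^l=\begin{pmatrix}0&0\\0&T^l\end{pmatrix},$$
where $T$ has eigenvalues $\lambda_2,\dots,\lambda_N$. The spectral radius formula gives $\|\mathcal QA^l\|_2^{1/l}\to|\lambda_2|$ and, by (5), $\|\mathcal PA^l\|_2^{1/l}\to|\lambda_1|$. Since $c_l^{1/l}\to1$, taking $l$-th roots in (6) proves the first limit in (3). Thus $r(X^{(l)})\to0$, and (1) gives the second.

Under (2), the weights are almost surely invertible, so the result applies to almost every realization of them. The event (3) is jointly measurable in the input and the weights, and Fubini's theorem gives the last assertion. ∎

### A.3 Proof of Theorem 4.4

Let $K=e^{\delta(X)}$ and take $Y=ua^\top$ from (4). Since $0\le X\le KY$ and $0\le a^\top=u^\top Y\le u^\top X$,
$$\|X\|_2\le\|X\|_F\le K\|Y\|_F=K\|a\|_2\le K\|u^\top X\|_2\le K\|X\|_2 .$$
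Divide by $\|X\|_2$ and square. ∎

### A.4 Proof of Corollary 4.3

Condition on $W^{(1)},W^{(2)},\dots$, which are almost surely invertible. By independence, $W^{(0)}$ still has a density. Scale $v$ so that $v^\top u=1$. Then $A/\lambda_1-uv^\top$ has spectral radius less than one and its $l$-th power is $A^l/\lambda_1^l-uv^\top$. Hence
$$\lambda_1^{-l}\mathcal PA^lX^{(0)}\to uv^\top X^{(0)}\ne0.$$
Apply Lemma 4.1 with generic matrix $W^{(0)}$, left factor $\mathcal PA^lX^{(0)}$ and right factor $W^{(1)}\cdots W^{(l-1)}$. Bounding the numerator of $r$ by submultiplicativity gives, almost surely for all large $l$,
$$r(X^{(l)})\le l^2\|W^{(0)}\|_F\,\frac{\|\mathcal QA^l\|_2\|X^{(0)}\|_2}{\|\mathcal PA^lX^{(0)}\|_2}.$$
The $l$-th root of the right side tends to $|\lambda_2/\lambda_1|$. Conclude by (1). ∎

### A.5 Proof of Lemma 4.5

An admissible layer preserves positivity and order, is subhomogeneous, and maps $\Pi$ into $\Pi$. With $K=e^{\delta(X)}$ and $Y$ as in (4),
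$$f(Y)\le f(X)\le f(KY)\le Kf(Y).$$
Thus $\delta(f(X))\le\delta(X)$ by (4). If $\sigma$ is strictly subhomogeneous and $K>1$, the last inequality in the display is strict in each of the finitely many entries. So $f(X)\le K'f(Y)$ for some $K'<K$.

Finally, apply the first claim to the admissible layer $Z\mapsto\sigma(ZW)$ at $Z=AX$. It gives $\delta(f(X))\le\delta(AX)$. If $A$ contracts by $\beta$, then $d_H(Ax,u)=d_H(Ax,Au)\le\beta\,d_H(x,u)$ for each column $x$ of $X$. ∎

### A.6 Collapse under a Lower Bound on the Jacobian

Zhang et al. adapt a weak ergodic theorem of Nussbaum (1990) to give a further sufficient condition, their hypotheses [H]. We restate it, including two conventions that their proof uses: the layers are admissible, and the comparison matrix is scaled so that $m_k\le1\le M_k$ below.

We identify feature matrices with vectors in $\mathbb R^{Nd}$. For a positive $Nd\times Nd$ matrix $B$, let $\Delta(B)$ be the supremum of $d_H(BZ,BZ')$ over positive $Z,Z'$.

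**Theorem A.1.** *Let $X^{(0)}$ be positive, and let all layers be differentiable and admissible for the same $u$. Fix $p\ge1$, and let $g_k$ be the composition of layers $kp,\dots,(k+1)p-1$. Let $\pi_k\in\Pi$ minimize the Hilbert distance to $X^{(kp)}$. Scale it so that the smallest and largest entrywise ratios $m_k,M_k$ of $X^{(kp)}$ to $\pi_k$ satisfy $m_k\le1\le M_k$. Suppose that there are positive matrices $B_k$ and numbers $\eta_k>0$ such that:*

1. *the Jacobian satisfies $Dg_k(Z)\ge B_k$ whenever $m_k\pi_k\le Z\le M_k\pi_k$;*
2. *$B_k\pi_k\ge\eta_k\,g_k(\pi_k)$;*
3. *the numbers $\theta_k=\eta_ke^{-\Delta(B_k)}$ have infinite sum.*

*Then $\delta(X^{(l)})\to0$ and $\operatorname{NumRank}(X^{(l)})\to1$.*

*Proof.* The first step follows Zhang et al. and Nussbaum. We then finish by Doeblin's minorization argument from the theory of Markov chains.

Fix $k$, drop it from the notation, and put $X=X^{(kp)}$. By (4) and the minimality of $\pi$, we have $M/m=e^{\delta(X)}$. Condition 1 and the mean value theorem show that $Z\mapsto g(Z)-BZ$ preserves order between $m\pi$ and $M\pi$. The map $g$ is subhomogeneous, being a composition of order-preserving subhomogeneous maps, so $g(m\pi)\ge mg(\pi)$ and $g(M\pi)\le Mg(\pi)$. Therefore
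$$m\,g(\pi)+B(X-m\pi)\ \le\ g(X)\ \le\ M\,g(\pi)-B(M\pi-X).\tag{7}$$

The functional $\varphi(Z)=(BZ)_1/(B\pi)_1$ is linear, is nonnegative for $Z\ge0$, and satisfies $\varphi(\pi)=1$. The definition of $\Delta$ and condition 2 give
$$BZ\ge e^{-\Delta(B)}\varphi(Z)\,B\pi\ge\theta\,\varphi(Z)\,g(\pi)$$
for positive $Z$, and by continuity for all $Z\ge0$. Substituting in (7) yields $m'g(\pi)\le g(X)\le M'g(\pi)$, where
$$m'=m+\theta\varphi(X-m\pi)\ge m,\qquad M'=M-\theta\varphi(M\pi-X).$$
By linearity, $M'-m'=(1-\theta)(M-m)\le e^{-\theta}(M-m)$. Since $g(\pi)\in\Pi$, (4) gives
$$e^{\delta(g(X))}-1\le\frac{M'-m'}{m'}\le e^{-\theta}\big(e^{\delta(X)}-1\big).$$
Iterating and using condition 3 shows that $\delta(X^{(kp)})\to0$. Lemma 4.5 extends this to the intermediate layers, and Theorem 4.4 gives rank collapse. ∎

## B Limitations

The exceptional set of inputs in Theorem 4.2 depends on the weights. Our proof shows that it has measure zero but does not describe it further, except in the setting of Corollary 4.3. As the example in Section 3 shows, weights chosen as a function of the input can avoid collapse. The nonlinear results keep the positivity assumptions of Zhang et al., and we make no claim about general nonlinear networks with signed weights.
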